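\documentclass[conference]{IEEEtran}

\usepackage{amssymb}
\usepackage[cmex10]{amsmath}
\usepackage{amsthm}
\usepackage{cite}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\avg}{avg}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RKL}{R_{K,L}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\sloppy

\title{The Minimum Sampling Rate for Optimal $K$-or-$L$ Descriptions of a White Gaussian Source}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the $K$-or-$L$ multiple description problem, a source is reconstructed from any $K$ descriptions or from all $L$. Sampling each description at $1/K$ of the Nyquist rate prevents aliasing, yet the optimal delta-sigma scheme samples each one at the full Nyquist rate. We determine the smallest sampling rate that attains the rate-distortion function of a white Gaussian source under squared error. The samplers are linear, and each set of descriptions, together with its own independent dithers, must depend statistically on the source only through its own samples. This covers arbitrary nonlinear separate encoders, as well as dithered noise shaping with binning. When both distortion constraints are active, the full Nyquist rate is necessary. When only the $K$-description constraint is active, the minimum falls linearly from $1$ to $(L-K+1)/L$ of the Nyquist rate as the central distortion is relaxed. When only the central constraint is active, it is $1/L$.
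\end{abstract}

\section{Introduction}
\label{sec:intro}
A description of an analog source consumes two resources: samples and bits. For a single description their interplay is well understood. Kipnis, Eldar and Goldsmith \cite{KEG} found the smallest sampling rate at which a stationary Gaussian source can be compressed with no loss relative to its rate-distortion function (RDF). For a flat spectrum it is the Nyquist rate, so the samples that allow perfect reconstruction also allow optimal compression.

We ask the same question for multiple descriptions (MD). In the $K$-or-$L$ problem there are $L$ descriptions of equal rate. Any $K$ of them must give distortion $d_K$, and all of them together must give distortion $d_L$. For a Gaussian source, the random binning scheme of Pradhan, Puri and Ramchandran (PPR) \cite{PPR} is optimal, as Wang and Viswanath \cite{WV} showed by extending Ozarow's converse \cite{Ozarow}. Every PPR description is computed from the entire source.

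Mashiach, \O stergaard and Zamir \cite{MOZ} proposed to build the descriptions from interleaved sample streams, using the dithered delta-sigma quantization (DSQ) of \cite{OZ}. With streams at $1/K$ of the Nyquist rate, and $K$ dividing $L$, they attained the RDF for the $K$-sets that form a uniform sampling pattern. The other $K$-sets amplify the quantization noise. To serve all receivers, they raised each stream to the Nyquist rate and added binning, at the cost of $K$ times as many samples. Later work sought to reduce the amplification by irregular interpolation; see \cite[Sec.~9.5]{HGMZ}. This leaves open whether a better sampler, or a better code, can remove the loss at an intermediate sampling rate.

Results in distributed source coding point in both directions. Separate encoding of two correlated Gaussian variables generally costs rate \cite{WTV}, whereas encoders with overlapping observations can match a centralized encoder \cite{CXCWW}. Robustness to missing encoders is studied in \cite{WXZC}. In these works the observations are prescribed. Here they are to be designed, over blocks of any length.

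In this paper we find the minimum sampling rate for a white Gaussian source, for all $K<L$ and all distortions. We consider codes with linear samplers in which each set of descriptions, with its own dithers, depends statistically on the source only through its own samples. The class contains the DSQ scheme and all separate encoders, linear or not. We show that the Nyquist rate used in \cite{MOZ} cannot be lowered when both distortion constraints are active. Lowering it for even one description causes a rate loss at least proportional to the fraction of samples removed. If the central constraint is dropped, the exact threshold is $(L-K+1)/L$ of the Nyquist rate, and each improvement in central distortion is paid for linearly in samples. For example, let $L=4$ and $K=2$. Half the Nyquist rate prevents aliasing, three quarters are needed for every pair of descriptions to be rate-distortion optimal, and the full rate is needed to match the PPR central distortion as well.

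The number $L-K+1$ is familiar from sparse generator matrices of erasure codes \cite{Dau}, and it is clearly necessary if the samplers only select source coordinates. For general samplers no such count applies, since $K$ streams at rate $1/K$ may already determine the source. Our main step is to show that, at a suitable noise level, the conditional entropies of an optimal code are nearly linear in the covariance of an auxiliary noise. The converse then becomes a statement about matrices.

Section~\ref{sec:model} defines the class of codes and states the result. Section~\ref{sec:codes} gives the constructions, Section~\ref{sec:converse} proves the lower bounds, and Section~\ref{sec:conclusion} discusses what remains open.

\section{The $K$-or-$L$ Problem with Sampled Descriptions}
\label{sec:model}
Throughout, $1\le K<L$, $p=K/L$ and $0<d_L\le d_K<1$. Rates are in nats per source sample. The letter $S$ denotes a subset of $[L]=\{1,\dots,L\}$, and $J$ always denotes a subset of size $K$. We write $S+j$ for $S\cup\{j\}$ and $\avg$ for a uniform average. Symmetric matrices are ordered by $\preceq$, and scalar functions act on them through their eigenvalues. The trace and Frobenius norms are $\|\cdot\|_1$ and $\|\cdot\|_F$. The source is a block of Nyquist-rate samples $X\sim\mathcal N(0,I_n)$.

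\textbf{Rate-distortion function:} Put $c_K=1/d_K-1$ and $c_L=1/d_L-1$, and let
\begin{equation*}
d^-=1-\frac{1-d_K}{p},\qquad d^+=\frac{1}{1+c_K/p}.
\end{equation*}
Then $d^-<d^+<d_K$. With no sampling constraint, the minimum rate per description is \cite{PPR,WV}
\begin{equation}
\RKL=\frac1{2K}\max_{0\le\theta\le1}\ln\frac{(1+\theta c_L)^p}{d_K(1+\theta c_K)},
\label{eq:rdf}
\end{equation}
and deterministic codes approach it. There are three regions.
\begin{itemize}
\item Region I, $d_L\le d^-$. Only the central constraint is active, and $\RKL=\frac1{2L}\ln\frac1{d_L}$.
\item Region II, $d^-<d_L<d^+$. Both constraints are active. The maximizer lies in $(0,1)$ and solves
\begin{equation}
\frac{c_K}{1+\theta c_K}=\frac{p\,c_L}{1+\theta c_L}.
\label{eq:stationary}
\end{equation}
Substituting it in \eqref{eq:rdf} gives the explicit formula in \cite{MOZ}.
\item Region III, $d^+\le d_L\le d_K$. Only the $K$-description constraint is active, and $\RKL=\frac1{2K}\ln\frac1{d_K}$.
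\end{itemize}

\textbf{Sampled codes:} Description $i$ has a fixed linear sampler. Only its row space matters, so we represent it by an orthogonal projection $P_i$. Its sampling rate, relative to the Nyquist rate, is $\sigma_i=\rank(P_i)/n$. The unsampled directions are described by
\begin{equation*}
Q_i=I-P_i,\qquad \nu_i=\rank Q_i=n(1-\sigma_i).
\end{equation*}
Description $i$ also has a dither $\omega_i$, which may be constant. The variables $X,\omega_1,\dots,\omega_L$ are independent. The messages $M_1,\dots,M_L$ are arbitrary discrete functions of the source and of all the dithers, with $H(M_i|\omega_i)\le nR$. Let $Y_i=(M_i,\omega_i)$. The receiver of a set $S$ observes $Y_S=(Y_i)_{i\in S}$. Its distortion is $\frac1n\tr D_S$, where $D_S$ is the covariance of $X-\E[X|Y_S]$. We call this a \emph{sampled code} if
\begin{equation}
X\;-\;(P_iX)_{i\in S}\;-\;Y_S
\label{eq:markov}
\end{equation}
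is a Markov chain for every $S$.

Separate encoders, $M_i=f_i(P_iX)$, satisfy \eqref{eq:markov} for any functions $f_i$. So does the DSQ scheme applied to a finite block, although its feedback loop couples the streams. Indeed, after the dither is subtracted, stream $i$ equals its own samples plus shaped noise, and the whole noise sequence is independent of $X$ \cite{OZ}. This stream determines its dither, by reduction modulo the lattice, and hence also its quantization indices and their bin index. The argument holds for any interpolation filter, noise-shaping filter and lattice. An oversampling factor $\gamma$ corresponds to $\gamma/L$ samples per description per source sample.

We say that $(R,d_K,d_L,\sigma)$ is \emph{achievable} if, along some sequence of sampled codes, the upper limits of the rate, the worst $K$-set distortion, the central distortion and $\avg_i\sigma_i$ are at most these four numbers. Let $\sigma^*$ be the smallest $\sigma$ for which $(\RKL,d_K,d_L,\sigma)$ is achievable. The achievable set is closed, so any $\sigma<\sigma^*$ entails a positive rate loss.

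\begin{theorem}\label{thm:main}
For sampled codes of a white Gaussian source,
\begin{equation}
\sigma^*=
\begin{cases}
1/L, & \text{in Region I},\\[2pt]
1, & \text{in Region II},\\[2pt]
1-\dfrac{K-1}{L}\cdot\dfrac{d_L-d^+}{d_K-d^+}, & \text{in Region III}.
\end{cases}
\label{eq:main}
\end{equation}
In each region the minimum is attained by deterministic separate encoders with equal sampling rates.
\end{theorem}

In particular, $\sigma^*=(L-K+1)/L$ when $d_L=d_K$. This exceeds $1/K$ whenever $1<K<L$.

\section{Optimal Codes with Sub-Nyquist Sampling}
\label{sec:codes}
In this section we prove that the values in \eqref{eq:main} are achievable, and settle Region I. The construction for Region III lets several encoders quantize the same samples with the same codebook. The resulting redundancy is removed by a sparse erasure code, whose existence follows from a standard matching argument (cf.~\cite{Dau}).

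\begin{lemma}\label{lem:share}
For $0<d<1$, the point $\big(\frac1{2K}\ln\frac1d,\,d,\,d,\,\frac{L-K+1}{L}\big)$ is achievable by deterministic separate encoders.
\end{lemma}
\begin{IEEEproof}
Split $X$ into $L$ equal blocks, and give block $b$ to encoders $b,b+1,\dots,b+L-K$ (modulo $L$). Each encoder then samples $L-K+1$ blocks. Quantize each block to distortion $d+o(1)$, and write its index as $K$ symbols of a finite field of size $q$, where $K\ln q=\frac n{2L}\ln\frac1d+o(n)$. Each encoder sends $L$ linear combinations of the symbols it knows. This gives the stated rate.

A receiver $J$ has $KL$ equations in $KL$ unknowns. Any $t\ge1$ blocks are held, between them, by at least $\min(L,L-K+t)$ encoders, of which at least $\min(K,t)$ belong to $J$. So any set of unknowns that meets exactly $t$ blocks appears in at least $L\min(K,t)\ge Kt$ equations. By Hall's theorem, the determinant of the system is a nonzero polynomial in the coefficients. For large $n$ we have $q>KL\binom LK$, and then one choice of coefficients makes all these determinants nonzero.
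\end{IEEEproof}

For Region III let $\alpha=(d_L-d^+)/(d_K-d^+)$. Encode a fraction $\alpha$ of the source by Lemma~\ref{lem:share} with $d=d_K$. Give the remainder to all encoders, and encode it by the PPR scheme at distortions $(d_K,d^+)$. Both parts have rate $\RKL$ per sample. The central distortion is $\alpha d_K+(1-\alpha)d^+=d_L$, and the sampling rate is $1-\alpha(K-1)/L$. In Region II the PPR scheme itself serves, with $P_i=I$.

In Region I, give each encoder a different block of $n/L$ samples, quantized to distortion $d_L$. Any $K$ descriptions yield $pd_L+1-p\le d_K$. Conversely, suppose that the ranges of the $P_i$ span a space of dimension $sn$, so that $s\le\sum_i\sigma_i$. By \eqref{eq:markov}, $Y_{[L]}$ is independent of the part of $X$ orthogonal to this space. Since $I(X;Y_{[L]})\le nLR$, the central distortion is at least $1-s+se^{-2LR/s}$. This is continuous in $(s,R)$, and by strict convexity it exceeds $e^{-2LR}$ when $s<1$ and $R>0$. Hence $\sigma^*=1/L$.

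\section{Lower Bounds on the Sampling Rate}
\label{sec:converse}
We now turn to the converses for Regions II and III. Both use a noisy observation of the source, as in \cite{Ozarow,WV}, but treat its error covariance as a matrix variable. We first collect the properties of the resulting functions, and then treat the two regions in turn.

\subsection{Varying the Auxiliary Observation}
For $0\prec\Theta\prec I$ put $\Gamma=\Theta^{-1}-I$ and $Z_\Theta=\E[X|\Gamma^{1/2}X+N]$, where $N\sim\mathcal N(0,I)$ is independent of everything else. Then $W=X-Z_\Theta\sim\mathcal N(0,\Theta)$ is independent of $Z_\Theta$. Define
\begin{align*}
\phi_S(\Theta)&=I(X;Y_S|Z_\Theta),\\
g_S(\Theta)&=H(M_S|\omega_S,Z_\Theta)=\phi_S(\Theta)+H(M_S|X,\omega_S),\\
\Phi_S(\Theta)&=\tfrac12\ln\det(I+\Theta A_S),\quad A_S=D_S^{-1}-I\succeq0 .
\end{align*}
Here $D_S$ is invertible because the rate is finite. The function $\Phi_S$ is the Gaussian counterpart of $\phi_S$. Twice its gradient is $A_S^{1/2}(I+A_S^{1/2}\Theta A_S^{1/2})^{-1}A_S^{1/2}$, which decreases with $\Theta$. At $\Theta=tI$ this matrix equals $m_t(D_S)$, where
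\begin{equation*}
m_t(x)=\frac{1-x}{x+t(1-x)}.
\end{equation*}

Since the dithers are independent, the chain rule gives
\begin{equation}
g_{S+i}-g_S=g_i-I(Y_i;Y_S|Z_\Theta),\qquad i\notin S.
\label{eq:chain}
\end{equation}
Thus $g_S$ is submodular in $S$, with $g_\emptyset=0$. In particular,
\begin{align}
g_{S+j}&\le g_S+g_j,\label{eq:sub1}\\
g_{[L]}&\le g_S+\textstyle\sum_{l\notin S}(g_{S+l}-g_S),\label{eq:sub2}\\
p\,g_{[L]}&\le\avg_J g_J.\label{eq:sub3}
\end{align}
The last is Han's inequality, and we need its slack. Let $\mu_k$ be the average of $I(Y_i;Y_S|Z_\Theta)$ over $|S|=k$ and $i\notin S$, so that $0=\mu_0\le\dots\le\mu_{L-1}$. Let $\tau_S=\sum_{i\in S}g_i-g_S$. By \eqref{eq:chain}, $0\le\tau_S\le\tau_{[L]}=\sum_k\mu_k$, and
\begin{equation}
\avg_Jg_J-p\,g_{[L]}=\frac1L\sum_{k<K\le l}(\mu_l-\mu_k)\ge\frac{\tau_{[L]}}{L^2}.
\label{eq:slack}
\end{equation}

\begin{lemma}\label{lem:fisher}
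The gradient of $\phi_S$, and hence of $g_S$, is $\frac12F_S(\Theta)$, where $F_S\succeq0$. Moreover:
\begin{enumerate}
\item[(a)] $F_S(\Theta)$ increases with $S$ and decreases with $\Theta$.
\item[(b)] $F_S(tI)\succeq m_t(D_S)$, and
\begin{equation}
0\le\phi_S(\Theta)-\Phi_S(\Theta)\le I(X;Y_S)+\tfrac12\ln\det D_S .
\label{eq:sandwich}
\end{equation}
\item[(c)] $g_j(\Theta)$ depends on $\Theta$ only through $P_j\Theta P_j$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
We use the following identity \cite{PV}. For any input $V$ with finite second moments and $\Gamma\succ0$, the gradient of $I(V;\Gamma^{1/2}V+N)$ in $\Gamma$ is half the error covariance of the conditional mean. Apply it, conditionally on $Y_S$, in
\begin{equation*}
\phi_S=I(X;Y_S)+I(X;Z_\Theta|Y_S)-I(X;Z_\Theta).
\end{equation*}
Let $\Sigma$ be the error covariance of $X$ given $(Z_\Theta,Y_S)$. Changing variables from $\Gamma$ to $\Theta$ gives
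\begin{equation*}
F_S=\Theta^{-1}(\Theta-\Sigma)\Theta^{-1}=\E[\rho\rho^T],
\end{equation*}
where $\rho=\E[\Theta^{-1}W|Z_\Theta,Y_S]$. This increases with $S$.

Monotonicity in $\Theta$ is the data processing property of Fisher information (cf.~\cite{ZamirFII}). For $\Theta\preceq\Theta'$, realize $Z_\Theta$ as $Z_{\Theta'}$ plus an independent Gaussian vector, and put $W'=X-Z_{\Theta'}$. Conditioning also on $Z_{\Theta'}$ does not change $\rho$, and $\E[\Theta^{-1}W|Z_{\Theta'},X,Y_S]=\Theta'^{-1}W'$. Hence the corresponding vector at $\Theta'$ is $\rho'=\E[\rho|Z_{\Theta'},Y_S]$, which proves (a).

Linear estimation gives $\Sigma\preceq(D_S^{-1}+\Gamma)^{-1}$, which is equivalent to $F_S\succeq2\nabla\Phi_S$. So $\phi_S-\Phi_S$ increases with $\Theta$. Letting $\Theta\to0$ and $\Theta\to I$, and using $0\le\phi_S\le I(X;Y_S)$, proves (b).

Finally, by \eqref{eq:markov}, $Z_\Theta-P_jZ_\Theta-P_jX-Y_j$ is a Markov chain. Thus $\phi_j=I(X;Y_j)-I(P_jZ_\Theta;Y_j)$. The joint law of $P_jZ_\Theta$ and $P_jX$ is determined by $P_j\Theta P_j$, which proves (c).
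\end{IEEEproof}

\subsection{Forcing the Nyquist Rate}
In Region II, the descriptions of a nearly optimal code are nearly independent given $Z_{\theta I}$. Their responses to a small change in $\Theta$ therefore add up. A description does not respond in the directions it does not sample, so a $K$-set that contains it falls short. The next theorem makes this quantitative, at every block length.

\begin{theorem}\label{thm:curved}
Let $(d_K,d_L)$ lie in Region II. There is a constant $c_0>0$, depending only on $K,L,d_K,d_L$, such that every sampled code meeting these distortions satisfies
\begin{equation*}
R\ge\RKL+c_0\max_j(1-\sigma_j).
\end{equation*}
The constant can be chosen uniformly on compact subsets of Region II.
\end{theorem}
\begin{IEEEproof}
Let $\theta$ solve \eqref{eq:stationary}, and let $\beta=nK(R-\RKL)$. All constants below are independent of the code and locally uniform in $(d_K,d_L)$. Put
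\begin{equation*}
u(x)=-\ln\big(x+\theta(1-x)\big),\quad v(x)=\ln(1-\theta+\theta/x).
\end{equation*}
Both functions decrease on $(0,1]$, where $u''\ge(1-\theta)^2$ and $v''\ge1-(1-\theta)^2$. Also $2K\RKL=u(d_K)+p\,v(d_L)$. By the upper bound in \eqref{eq:sandwich},
\begin{equation*}
nKR\ge H(M_J|\omega_J)\ge g_J(\theta I)+\tfrac12\tr u(D_J).
\end{equation*}
Average over $J$ and use $\Phi_{[L]}(\theta I)=\frac12\tr v(D_{[L]})$. With all functions evaluated at $\theta I$, we get
\begin{align*}
\beta\ge{}&\tfrac12\avg_J\big[\tr u(D_J)-nu(d_K)\big]\\
&+\tfrac p2\big[\tr v(D_{[L]})-nv(d_L)\big]\\
&+\big[\avg_Jg_J-p\,g_{[L]}\big]+p\big[g_{[L]}-\Phi_{[L]}\big].
\end{align*}
Each bracket is nonnegative. By strong convexity and \eqref{eq:slack}, the quantities
\begin{equation}
\begin{gathered}
\|D_J-d_KI\|_F^2,\qquad\|D_{[L]}-d_LI\|_F^2,\\
\tau_S(\theta I),\qquad g_{[L]}(\theta I)-\Phi_{[L]}(\theta I)
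\end{gathered}
\label{eq:small}
\end{equation}
are all $O(\beta)$.

Fix $j$ and $0<\delta<\min(\theta,1-\theta)$, and define
\begin{align*}
\Delta_S^+&=g_S(\theta I+\delta Q_j)-g_S(\theta I),\\
\Delta_S^-&=g_S(\theta I)-g_S(\theta I-\delta Q_j).
\end{align*}
Lemma~\ref{lem:fisher} gives $0\le\Delta_i^+\le\Delta_i^-$ for all $i$, and $\Delta_j^+=0$. Since $\tau_S$ is nonnegative everywhere and is $O(\beta)$ at $\theta I$,
\begin{equation*}
\Delta_J^+\le\sum_{i\in J}\Delta_i^++O(\beta),\quad
\sum_{i=1}^L\Delta_i^-\le\Delta_{[L]}^-+O(\beta).
\end{equation*}
Averaging over the sets $J$ that contain $j$ yields
\begin{equation}
\avg_{J\ni j}\Delta_J^+\le\frac{K-1}{L-1}\,\Delta_{[L]}^-+O(\beta).
\label{eq:compare}
\end{equation}
On the other hand, Lemma~\ref{lem:fisher} and \eqref{eq:small} give
\begin{align*}
\Delta_J^+&\ge\tfrac\delta2\tr Q_j\,m_{\theta+\delta}(D_J),\\
\Delta_{[L]}^-&\le\Phi_{[L]}(\theta I)-\Phi_{[L]}(\theta I-\delta Q_j)+O(\beta)\\
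&\le\tfrac\delta2\tr Q_j\,m_{\theta-\delta}(D_{[L]})+O(\beta).
\end{align*}
The function $m_t$ is $t^{-2}$-Lipschitz on $[0,1]$. By Cauchy--Schwarz and \eqref{eq:small}, replacing $D_J$ by $d_KI$ and $D_{[L]}$ by $d_LI$ changes these traces by $O(\sqrt{\nu_j\beta})$. Hence \eqref{eq:compare} implies
\begin{equation*}
\nu_j\Big[m_{\theta+\delta}(d_K)-\tfrac{K-1}{L-1}m_{\theta-\delta}(d_L)\Big]\le O\big(\sqrt{\nu_j\beta}+\beta\big).
\end{equation*}
Equation \eqref{eq:stationary} says that $m_\theta(d_K)=\frac KLm_\theta(d_L)$, and $\frac KL>\frac{K-1}{L-1}$. So the bracket is positive for a small fixed $\delta$. It follows that $\nu_j=O(\beta)$.
\end{IEEEproof}

Applying Theorem~\ref{thm:curved} along a sequence of codes proves that $\sigma^*=1$ in Region II.

\begin{remark}
For $K\ge2$ the linear dependence on $1-\sigma$ is the true order near $\sigma=1$. Encode a fraction $\alpha$ of the source by Lemma~\ref{lem:share} with $d=d_L$, and the rest by the PPR scheme. The sampling rate is $1-\alpha(K-1)/L$ and the rate loss is $O(\alpha)$.
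\end{remark}

\subsection{Linearizing the Conditional Entropies}
In Region III the maximizer in \eqref{eq:rdf} is $\theta=0$. Conditional independence is no longer forced, and the code of Lemma~\ref{lem:share} takes advantage of this. We therefore study $g_S$ near $\Theta=0$.

For the rest of the section, fix a sequence of sampled codes that achieves $(R,d_K,d_L,\sigma)$ with $R=\frac1{2K}\ln\frac1{d_K}$, and write $c=c_K$. A term is $o(n)$ if its ratio to the block length tends to zero along the sequence. The next lemma selects a noise level by a pigeonhole argument, in the spirit of the wringing technique \cite{Ahlswede}.

\begin{lemma}\label{lem:linear}
There are matrices $B_S\succeq0$, increasing in $S$, with $B_\emptyset=0$ and the following properties.
\begin{enumerate}
\item[(a)] $\tr B_jQ_j=0$ for every $j$.
\item[(b)] $\|B_J-cI\|_1=o(n)$ for every $J$.
\item[(c)] The set function $S\mapsto\tr B_SG$ satisfies \eqref{eq:sub1}--\eqref{eq:sub3} up to $o(n)$, uniformly over $0\preceq G\preceq I$.
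\item[(d)] $\tr D_{[L]}\ge\tr(I+B_{[L]})^{-1}-o(n)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $\lambda$ run over the eigenvalues of $D_J$. The rate and distortion constraints give
\begin{align*}
&H(M_J|X,\omega_J)+\big[I(X;Y_J)+\tfrac12\ln\det D_J\big]\\
&\qquad+\frac12\sum_\lambda\Big(\frac\lambda{d_K}-1-\ln\frac\lambda{d_K}\Big)\le o(n).
\end{align*}
All three terms are nonnegative, so each is $o(n)$. For every $\eta>0$ there is a constant $C$ with $|y|\le\eta+C(e^y-1-y)$ for all $y$. Therefore
\begin{equation}
\textstyle\sum_\lambda|\ln(\lambda/d_K)|=o(n).
\label{eq:white}
\end{equation}
The function $\ln(1-t+t/\lambda)$ is $1$-Lipschitz in $\ln\lambda$. So \eqref{eq:sandwich} and \eqref{eq:white} give $\phi_J(tI)\le\frac n2\ln(1+ct)+o(n)$, uniformly in $t$.

Next, let $\omega_{-l}$ denote all dithers except $\omega_l$. By their independence,
\begin{align*}
H(M_j|X,\omega_j)&=I(M_j;\omega_{-j}|X,\omega_j)\\
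&\le\textstyle\sum_{l\ne j}I(M_j;\omega_l|X,\omega_{-l}).
\end{align*}
The $l$th term is at most $H(M_J|X,\omega_J)=o(n)$, for any $J$ that contains $j$ and omits $l$. Such a set exists because $K<L$. Hence $H(M_S|X,\omega_S)=o(n)$ for every $S$. We can now choose positive numbers $a\to0$ such that, for all $S$, $J$ and $t$,
\begin{equation}
0\le g_S-\phi_S\le an,\qquad \phi_J(tI)\le(ct/2+a)n.
\label{eq:a}
\end{equation}

Put $f(t)=\sum_S\phi_S(tI)$, which is concave by Lemma~\ref{lem:fisher}(a). Since $\phi_S\le\sum_jg_j$, and $\phi_j\le\phi_J$ for $j\in J$, \eqref{eq:a} gives $f(a)=O(an)$. For fixed $t$, the function $\phi_S(\Theta)-\frac12\tr F_S(tI)\Theta$ increases on $0\prec\Theta\preceq tI$, again by Lemma~\ref{lem:fisher}(a). Its lower limit at $0$ is nonnegative. On this set we therefore have
\begin{equation}
0\le\phi_S(\Theta)-\tfrac12\tr F_S(tI)\Theta\le f(t)-tf'(t).
\label{eq:gap}
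\end{equation}
Thus one scalar controls the linearization error in all directions. This scalar satisfies
\begin{equation*}
\int_a^1\frac{f(t)-tf'(t)}{t}\,\frac{dt}{t}\le\frac{f(a)}a=O(n).
\end{equation*}
So some $\epsilon\in[a^{1/2},a^{1/4}]$ has
\begin{equation*}
f(\epsilon)-\epsilon f'(\epsilon)=O\big(\epsilon n/\ln(1/a)\big)=\epsilon\cdot o(n).
\end{equation*}
Note that $\epsilon\to0$ and $a/\epsilon\to0$. Set $B_S=F_S(\epsilon I)$.

Monotonicity and (a) follow from Lemma~\ref{lem:fisher}(a),(c). By \eqref{eq:a} and \eqref{eq:gap}, $\tr B_SG=\frac2\epsilon g_S(\epsilon G)+o(n)$ uniformly over $0\prec G\preceq I$. This proves (c), singular $G$ following by continuity. The same two relations give $\tr B_J\le cn+o(n)$. Also $B_J\succeq\tilde B_J$, where $\tilde B_J$ is the function $\min(m_\epsilon,c)$ applied to $D_J$. By \eqref{eq:white}, $\|\tilde B_J-cI\|_1=o(n)$. Hence $\|B_J-\tilde B_J\|_1=\tr(B_J-\tilde B_J)=o(n)$, which proves (b). Finally, (d) follows from $B_{[L]}\succeq m_\epsilon(D_{[L]})$ and $1/(1+m_\epsilon(x))\le x+\epsilon$.
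\end{IEEEproof}

\subsection{Counting the Unsampled Directions}
The unsampled subspaces may meet at very small angles, so a plain dimension count would not survive the errors in Lemma~\ref{lem:linear}. We use instead a regularized version of the normalization of Barthe \cite{Barthe} and Forster \cite{Forster}.

\begin{lemma}\label{lem:balance}
Let $\mathcal N_1,\dots,\mathcal N_L$ be subspaces of $\mathbb R^r$, and let $\kappa,\eta>0$. There are matrices $0\preceq T_j\preceq T\preceq I$, with the range of $T_j$ contained in $\mathcal N_j$, such that
\begin{equation*}
\sum_jT_j\succeq\kappa T-\eta I,\qquad L\tr T\ge\sum_j\dim\mathcal N_j-\kappa r .
\end{equation*}
\end{lemma}
\begin{IEEEproof}
Let the columns of $U_j$ be an orthonormal basis of $\mathcal N_j$. Over $A\succeq I$, minimize
\begin{equation*}
\textstyle\sum_j\ln\det(U_j^TAU_j)-\kappa\ln\det A+\eta\tr A .
\end{equation*}
The first sum is nonnegative and the rest tends to infinity with $\tr A$, so a minimizer $A$ exists. Put $T=A^{-1}$ and $T_j=U_j(U_j^TAU_j)^{-1}U_j^T$. Then $A^{1/2}T_jA^{1/2}$ is an orthogonal projection of rank $\dim\mathcal N_j$, so $T_j\preceq T$. The gradient at $A$ is $\Xi=\sum_jT_j-\kappa T+\eta I$. Every positive semidefinite direction is feasible, so $\Xi\succeq0$. The direction $I-A$ is also feasible, so
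\begin{equation*}
\tr\Xi\ge\tr\Xi A\ge\textstyle\sum_j\dim\mathcal N_j-\kappa r+\eta r .
\end{equation*}
Since $\tr\Xi\le L\tr T+\eta r$, the lemma follows.
\end{IEEEproof}

The following theorem is the converse for Region III, and completes the proof of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:face}
If $(R,d_K,d_L,\sigma)$ is achievable by sampled codes and $R=\frac1{2K}\ln\frac1{d_K}$, then for some $\alpha\in[0,1]$,
\begin{equation*}
d_L\ge\alpha d_K+(1-\alpha)d^+,\qquad L(1-\sigma)\le(K-1)\alpha .
\end{equation*}
\end{theorem}
\begin{IEEEproof}
Take the matrices of Lemma~\ref{lem:linear}, and write $B=B_{[L]}$. Fix $\xi>0$. Let $\Pi$ project onto the eigenvectors of $B$ with eigenvalue at most $c+\xi$, and let $r=\rank\Pi$. In these directions the central receiver gains almost nothing over a $K$-set. We show that they nearly contain every unsampled subspace, and that $(K-1)r$ is essentially at least $\sum_j\nu_j$.

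\emph{Step 1: the central distortion.} Apply \eqref{eq:sub3} with $G$ the projection onto the eigenvectors of $B$ with eigenvalue above $c/p$. With Lemma~\ref{lem:linear}(b) this gives $\tr(B-\frac cpI)_+=o(n)$. For $\lambda\ge0$ we have $1/(1+\lambda)\ge d^+-(\lambda-c/p)_+$. Hence, by Lemma~\ref{lem:linear}(d),
\begin{equation}
\tr D_{[L]}\ge\frac{r}{1+c+\xi}+(n-r)d^+-o(n).
\label{eq:central}
\end{equation}

\emph{Step 2: locating the unsampled subspaces.} Fix $j$, put $b(S)=\tr B_SQ_j$, and take a set $S$ of size $K-1$ that omits $j$. For every $l\notin S$ we have $b(S+l)=c\nu_j+o(n)$. Since $b(\{j\})=0$, monotonicity and \eqref{eq:sub1} give $b(S)=c\nu_j+o(n)$ as well. Now \eqref{eq:sub2} yields
\begin{equation*}
\tr(B-cI)Q_j\le o(n).
\end{equation*}
Because $B\succeq B_J$, the negative part of $B-cI$ has trace $o(n)$. Its positive part is at least $\xi\Pi^\perp$, where $\Pi^\perp=I-\Pi$. Therefore
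\begin{equation}
\tr\Pi^\perp Q_j=o(n).
\label{eq:inside}
\end{equation}

Let $\mathcal N_j$ be spanned by the eigenvectors of $\Pi Q_j\Pi$ with eigenvalue at least $1/2$, and let $Q_j'$ project onto it. This subspace lies in the range of $\Pi$. The matrix $\Pi Q_j\Pi$ has rank at most $\nu_j$, norm at most $1$ and trace $\nu_j-o(n)$. So $\dim\mathcal N_j=\nu_j-o(n)$. Moreover,
\begin{equation*}
Q_j'\preceq2\Pi Q_j\Pi\preceq4Q_j+4\Pi^\perp Q_j\Pi^\perp .
\end{equation*}
Use Lemma~\ref{lem:linear}(a) for the first term on the right. For the second, use $B_j\preceq B_J$ with $J\ni j$, Lemma~\ref{lem:linear}(b) and \eqref{eq:inside}. We obtain
\begin{equation}
\tr B_jQ_j'=o(n).
\label{eq:blind}
\end{equation}

\emph{Step 3: descending from $K$ descriptions to none.} Fix $\kappa>K-1$ and $\eta>0$. Apply Lemma~\ref{lem:balance} to the $\mathcal N_j$ inside the range of $\Pi$, and extend $T$ and the $T_j$ by zero. Put $C_S=cI-B_S$ for $|S|\le K$. Then $\tr C_S\le cn$ and $\|C_J\|_1=o(n)$. Since $C_S\succeq C_J$ for $J\supseteq S$,
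\begin{equation}
\tr C_SG\ge-o(n)
\label{eq:positive}
\end{equation}
uniformly over $G\succeq0$ of bounded norm. As $T_j\preceq Q_j'$, relations \eqref{eq:sub1}, \eqref{eq:blind} and \eqref{eq:positive} give, for $|S|<K$ and $j\notin S$,
\begin{equation*}
\tr C_ST_j\le\tr C_{S+j}T_j+o(n)\le\tr C_{S+j}T+o(n).
\end{equation*}
Deleting at most $K-1$ terms from the sum in Lemma~\ref{lem:balance} leaves
\begin{equation*}
\textstyle\sum_{j\notin S}T_j\succeq(\kappa-K+1)T-\eta I .
\end{equation*}
Pair this inequality with $C_S$, using \eqref{eq:positive} once more:
\begin{equation*}
(\kappa-K+1)\tr C_ST\le\sum_{j\notin S}\tr C_{S+j}T+c\eta n+o(n).
\end{equation*}
Starting from $\tr C_JT=o(n)$ and descending $K$ times, we reach
\begin{equation*}
c\tr T=\tr C_\emptyset T\le c_1\eta n+o(n),
\end{equation*}
where $c_1$ depends only on $K,L,c$ and $\kappa$. By the second inequality of Lemma~\ref{lem:balance},
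\begin{equation}
\textstyle\sum_j\nu_j\le\kappa r+(Lc_1/c)\,\eta n+o(n).
\label{eq:count}
\end{equation}

The rank $r$ does not depend on $\kappa$ or $\eta$. Pass to a subsequence on which $r/n$ converges, say to $\alpha_\xi$. In \eqref{eq:count} take the limit along it, then let $\eta\to0$, and then let $\kappa\to K-1$. This gives $L(1-\sigma)\le(K-1)\alpha_\xi$. By \eqref{eq:central}, $d_L\ge\alpha_\xi/(1+c+\xi)+(1-\alpha_\xi)d^+$. Any limit point of $\alpha_\xi$ as $\xi\to0$ is the required $\alpha$.
\end{IEEEproof}

\begin{remark}
Theorems~\ref{thm:curved} and~\ref{thm:face} use the Markov condition \eqref{eq:markov} only for single descriptions. They do not assume that the quantization noise is Gaussian, or that the decoders are linear.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}
We determined how many samples per description a sampled code needs in order to attain the $K$-or-$L$ RDF of a white Gaussian source. For $d^-<d_L\le d^+$ the answer is the full Nyquist rate. In that range no choice of filters, lattice or binning can reduce the oversampling factor $L$ of the scheme in \cite{MOZ} without losing optimality. Giving up the central gain altogether lowers the minimum factor, over all sampled codes, only to $L-K+1$.

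These results concern exact optimality. In Region II the loss is linear in the sampling deficit near the Nyquist rate when $K\ge2$, but we have not found its slope. In Region III we proved that the loss below the threshold is positive, without estimating it. Its size, and the threshold for colored sources, are not determined here.

\end{document}
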